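# Matrix Sensing with the Kernel Loss at a Fixed Bandwidth: Inconsistency and a Repair for All Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel loss scores a matrix by the log-likelihood of its residuals under their own kernel density estimate. We ask whether, at a fixed bandwidth and with unlimited data, the ground truth minimizes this loss. For the Gaussian kernel it need not. With Rademacher measurements, a symmetric noise density within a factor $1\pm\epsilon$ of a Gaussian can force an arbitrarily large error, although the RIP constant tends to zero. The Cauchy kernel removes this failure for every noise law and every bandwidth. With Gaussian measurements and $m\gtrsim nr$, every second-order critical point of its factorized loss in a prescribed ball has error $O(\sqrt{nr/(mI_h)})$, where $I_h$ is the Fisher information of the smoothed noise. The asymptotic variance is at most $1/I_h$. These guarantees need no moments, symmetry, density or knowledge of the noise.

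## 1 Introduction

In noisy matrix sensing, an unknown $n\times n$ matrix $M^*\succeq0$ of rank at most $r$ is observed through
$$y_i=\langle A_i,M^*\rangle+w_i,\qquad i=1,\dots,m.$$
One usually writes $M=XX^\top$ with $X\in\mathbb R^{n\times r}$ and minimizes the mean squared error (MSE). Under the restricted isometry property (RIP) this problem has a benign landscape [1], but it is sensitive to heavy tails.

Song and Ma [2] replace the MSE by the kernel loss of Wang, Zhou and Lin [3], with a Gaussian kernel of bandwidth $h$. They state an error bound that stays bounded as the noise grows, and they warn that non-centered noise can cause failure. Their argument treats $M^*$ as a minimizer of the loss. This is plausible in two limits: the loss approaches the residual entropy as $h\to0$ and, after rescaling, the residual variance as $h\to\infty$. Adding an independent error increases both quantities. We ask what happens between these limits.

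Earlier analyses of this loss let $h\to0$ [3, 4]. Fixed-bandwidth consistency is known for the related quadratic Rényi loss under conditions on the noise [5]. The population kernel loss is the similarity-sensitive entropy of [6]. Its concavity was studied in [7] and proved for the Laplace kernel by Miller [8].

For robust low-rank recovery, Shen et al. [9] obtain optimal dependence on $n$ and $r$ with fixed losses, which do not learn the noise distribution. Adaptation to the noise is known in matrix denoising for regular densities [10]. Smoothed Fisher information was developed as a finite-sample benchmark for location estimation in [11].

We make three contributions.

(1) The Gaussian kernel loss can be inconsistent at any bandwidth, even under symmetric, nearly Gaussian noise.

(2) The Cauchy kernel loss is consistent for every noise law, and its excess risk dominates a mutual information.

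(3) With Gaussian measurements, the Cauchy kernel loss has a benign landscape and attains the smoothed Fisher information rate for every noise law.

## 2 Preliminaries

### 2.1 The Kernel Loss

The $w_i$ are i.i.d. with law $\mu$ and independent of the i.i.d. matrices $A_i$. For a kernel $K$ and a probability law $\lambda$, put
$$L(\lambda)=-\int\log(K*\lambda)\,d\lambda .$$
For $e\in\mathbb R^m$, let $\ell(e)$ be the value of $L$ at the empirical law of $e$. The kernel loss is
$$\hat g(M)=\ell(e)=-\frac1m\sum_i\log\Big(\frac1m\sum_jK(e_i-e_j)\Big),\qquad e_i=y_i-\langle A_i,M\rangle .$$
We compare the Gaussian and Cauchy kernels
$$K_{\rm G}(x)=\frac{e^{-x^2/h^2}}{h\sqrt\pi},\qquad K_{\rm C}(x)=\frac{h}{\pi(h^2+x^2)}.$$
The first gives the loss of [2], up to an additive constant. Throughout, $\Delta=M-M^*$ and $V=-\langle A,\Delta\rangle$, so a residual has the law of $w+V$. A matrix is *feasible* if it is positive semidefinite with rank at most $r$.

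### 2.2 Measurements and RIP Conditions

Measurements are *Gaussian* if $A_i$ has i.i.d. $N(0,1)$ entries, and *Rademacher* if it has i.i.d. uniform $\pm1$ entries. In both cases $\mathbb EV^2=\|\Delta\|_F^2$. For fixed $n$, the RIP constant of $\Delta\mapsto m^{-1/2}(\langle A_i,\Delta\rangle)_i$ therefore tends to zero almost surely.

### 2.3 Lemmas on Noise

In this subsection $K=K_{\rm C}$. For any law $\mu$, let $f=K*\mu$ and define
$$\eta_\mu=-\frac{f'}f-K'*\frac\mu f,\qquad \Sigma(\mu)=\int\eta_\mu^2\,d\mu,\qquad I_h(\mu)=\int\frac{f'^2}{f}\,dx>0,$$
$$J(\mu)=\int\eta_\mu'\,d\mu=\int\Big[\Big(\frac{f'}f\Big)^2-\frac{2f''}f\Big]d\mu .$$
The function $\eta_\mu$ is the score used by the loss. The quantities $\Sigma$ and $J$ measure its gradient variance and curvature at $M^*$. For vectors we write $\|u\|_p=(m^{-1}\sum_i|u_i|^p)^{1/p}$.

**Lemma 2.1 (Regularity).** *Let $h=1$. The following hold with an absolute constant $C$.*

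*(i) $|\eta_\mu|,|\eta_\mu'|\le C$. If $\mu_N\to\mu$ weakly, then $\eta_{\mu_N}\to\eta_\mu$ locally uniformly, $J(\mu_N)\to J(\mu)$ and $\Sigma(\mu_N)\to\Sigma(\mu)$.*

*(ii) If $\lambda$ is the empirical law of $e$, then $m\,\partial_i\ell(e)=\eta_\lambda(e_i)$. For $1\le q\le3$ and $\sum_l1/p_l=1$,*
$$|\nabla^q\ell(e)[u^1,\dots,u^q]|\le C\prod_l\|u^l\|_{p_l}.$$

*(iii) Let $(w_i,V_i)$ be i.i.d. with $\mathbb E|V|<\infty$, and let $\lambda_t$ be the law of $w+tV$. Then $\ell((w_i+V_i)_i)-\ell((w_i)_i)$ converges almost surely and in $L^1$ to*
$$\mathcal R:=\mathbb E\log\frac{(K*\lambda_0)(w)}{(K*\lambda_1)(w+V)}=\int_0^1\mathbb E[V\eta_{\lambda_t}(w+tV)]\,dt .$$

The excess risk $\mathcal R$ is thus finite even when $L(\mu)$ is infinite. The next lemma contains the key property of the Cauchy kernel.

**Lemma 2.2 (Pythagorean inequality for Cauchy smoothing).** *For bounded measurable $a$, let $Pa=K*(a\mu)/f$. Then*
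$$\int(a-Pa)^2\,d\mu+\int(Pa)^2f\,dx\le\int a^2\,d\mu .$$

**Lemma 2.3 (Information inequalities).** *For every $\mu$ and $h$,*
$$\Sigma(\mu)\le J(\mu)\qquad\text{and}\qquad I_h(\mu)\le J(\mu).$$

Appendix A proves the three lemmas. For a correctly specified likelihood, gradient variance equals curvature. Lemma 2.3 shows that the favorable half of this identity survives at every bandwidth.

## 3 Comparison of the Gaussian and Cauchy Kernels

### 3.1 The Gaussian Kernel

**Theorem 3.1 (Inconsistency).** *Use $K_{\rm G}$ and Rademacher measurements. Fix $h,R>0$, $\epsilon\in(0,\frac12)$ and any feasible $M^*$. There are an even trigonometric polynomial $g$ with $|g-1|\le\epsilon$, a feasible $M^\dagger$, and $c,\sigma_0>0$ with the following property. If $\sigma\ge\sigma_0$ and the noise density is proportional to*
$$e^{-x^2/(2\sigma^2)}g(x),$$
*then almost surely, for all large $m$,*
$$\hat g(M^\dagger)+c\le\min_{\|M-M^*\|_F\le R}\hat g(M).$$
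*In particular, every minimizer over any set containing $M^\dagger$ has error greater than $R$.*

The proof is in Appendix B. The polynomial $g$ consists of one slow ripple and two fast ones. In the presence of the slow ripple, the fast ones *increase* the loss. At $M^\dagger$, the added error $V$ erases the fast ripples and preserves the slow one.

This noise is symmetric, analytic and sub-Gaussian, so the MSE estimator is consistent. RIP and noise symmetry therefore cannot by themselves give a noise-independent error bound for the Gaussian kernel loss. The gap $c$ in our construction is very small, and we make no claim about moderate sample sizes.

RIP also fails to distinguish the two measurement models.

**Proposition 3.2.** *Use $K_{\rm G}$ and Gaussian measurements, and let $\mu$ have finite variance. Every feasible minimizer of the population loss satisfies $\|M-M^*\|_F\le h/2$.*

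The short proof is also in Appendix B.

### 3.2 The Cauchy Kernel

**Theorem 3.3 (Consistency for every noise law).** *Use $K_{\rm C}$, let $\mu$ be arbitrary, and suppose $\mathbb E\|A\|_F^2<\infty$. Almost surely, uniformly on bounded sets,*
$$\hat g(M)-\hat g(M^*)\longrightarrow\mathcal R(M)\ \ge\ \mathcal I(V;\,V+w+N).$$
*Here $N$ is independent with density $K_{\rm C}$, and $\mathcal I$ denotes mutual information. If $V$ is nonconstant for every feasible $M\ne M^*$, then minimizers over any compact feasible set containing $M^*$ converge to $M^*$ almost surely.*

The proof is in Appendix C. The theorem covers the instance of Theorem 3.1, as well as skewed and non-centered noise. The condition on $V$ is necessary, because the loss ignores a common shift of the residuals.

## 4 Main Result on the Optimization Landscape

A *second-order critical point* of $X\mapsto\hat g(XX^\top)$ is a point with zero gradient and positive semidefinite Hessian.

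**Theorem 4.1 (Benign landscape at the Fisher information rate).** *Use $K_{\rm C}$ and Gaussian measurements. For every law $\mu$ and all $h,R,\zeta>0$, there is a constant $C_0=C_0(\mu,h,R,\zeta)$ for which the following holds.*

**(A)** *If $m\ge C_0nr$, then with probability at least $1-\zeta-e^{-n/2}$, the region $\|XX^\top-M^*\|_F\le R$ contains a local minimizer, and every second-order critical point in this region satisfies*
$$\|XX^\top-M^*\|_F\le60\sqrt{\frac{nr}{m\,I_h(\mu)}} .$$

**(B)** *Fix $n$ and $M^*$, with $\operatorname{rank}M^*=r$. Let $\Pi$ be the orthogonal projection onto the tangent space of the symmetric rank-$r$ matrices at $M^*$. As $m\to\infty$, any measurable choice of such points satisfies*
$$\sqrt m\,(XX^\top-M^*)\Rightarrow N(0,\sigma_h^2\Pi),\qquad \sigma_h^2=\frac{\Sigma(\mu)}{J(\mu)^2}\le\frac1{I_h(\mu)} .$$

The proof is in Appendix D. Part (A) allows over-parameterization and does not depend on the condition number of $M^*$. Our argument does not make $C_0$ explicit.

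In part (B), $1/I_h$ is the Cramér–Rao variance for an observer who knows $\mu$ and sees the data with added Cauchy noise of scale $h$. The kernel loss does at least as well without knowing $\mu$. As $h\to0$, $I_h$ increases to the Fisher information of $\mu$.

Suppose some interval of length $2h$ has noise mass $\alpha$. Then
$$\sqrt{I_h}\ge\int|f'|\ge2\max f\ge\frac{\alpha}{\pi h}.$$
The error is therefore $O\big((h/\alpha)\sqrt{nr/m}\big)$, wherever the remaining mass lies. The rate can be much better than this. For noise uniform on $k$ widely separated points, $\alpha=1/k$, while $I_h$ approaches $1/(2h^2)$ as the separation grows.

| Setting | Gaussian kernel | Cauchy kernel |
|---|---|---|
| Rademacher measurements | Error can be arbitrarily large | Consistent for every $\mu$ |
| Gaussian measurements | Population error at most $h/2$ under finite variance | Error $O(\sqrt{nr/(mI_h)})$ for every $\mu$ |

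## 5 Conclusion

At a fixed bandwidth, the choice of kernel decides whether the loss identifies the ground truth. The Gaussian kernel can fail under nearly Gaussian noise. The Cauchy kernel succeeds for every noise law and matches the smoothed Fisher information benchmark.

We have not determined whether $h/2$ in Proposition 3.2 can be replaced by zero. It would suffice to prove that $J(\mu)>0$ for every $\mu$ when $J$ is formed with the Gaussian kernel.

## References

[1] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML, 2017.

[2] X. Song, Z. Ma. Matrix sensing with kernel optimal loss: robustness and optimization landscape. arXiv:2511.02122.

[3] X. Wang, L. Zhou, H. Lin. Deep regression learning with optimal loss function. arXiv:2309.12872.

[4] W. Yao, Z. Zhao. Kernel density-based linear regression estimate. Comm. Statist. Theory Methods, 2013.

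[5] J. Fan, T. Hu, Q. Wu, D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. arXiv:1412.5272.

[6] T. Leinster, C. Cobbold. Measuring diversity: the importance of species similarity. Ecology, 2012.

[7] J. Gallego-Posada, A. Vani, M. Schwarzer, S. Lacoste-Julien. GAIT: a geometric approach to information theory. arXiv:1906.08325.

[8] J. S. Miller. Similarity-sensitive entropy under representation change and inference. arXiv:2601.03064.

[9] Y. Shen, J. Li, J.-F. Cai, D. Xia. Computationally efficient and statistically optimal robust low-rank matrix and tensor estimation. arXiv:2203.00953.

[10] A. Montanari, F. Ruan, J. Yan. Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

[11] S. Gupta, J. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. NeurIPS, 2022.

[12] J. A. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. arXiv:1709.09195.

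[13] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.

[14] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory, 2011.

# Appendix

In Appendices A, C and D we rescale to $h=1$ and write $K=k/\pi$, where $k(x)=1/(1+x^2)$.

## A Proofs of the Lemmas on Noise

### A.1 Proof of Lemma 2.1

Since $k(x)=\operatorname{Im}(x-i)^{-1}$, we have $|K^{(q)}|\le q!\,K$, and hence $|f^{(q)}|\le q!\,f$. On a unit interval $E$ we have $f\ge\mu(E)/(2\pi)$. Therefore
$$\int_E\frac{d\mu}f\le2\pi,\qquad K*\frac\mu f\le C,\tag{1}$$
where the second bound follows by summing over unit intervals.

**(i)** The bounds follow from (1). Under weak convergence, $f_N=K*\mu_N$ and its derivatives converge locally uniformly, so $\mu_N/f_N\to\mu/f$ vaguely. The first bound in (1) controls the tails of $K'*(\mu_N/f_N)$ uniformly. Thus $\eta_{\mu_N}$ converges locally uniformly. Boundedness of the integrands and tightness give the convergence of $J$ and $\Sigma$.

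**(ii)** The gradient formula is direct differentiation. Put
$$P_{ij}=\frac{K(e_i-e_j)}{\sum_lK(e_i-e_l)}.$$
Its row sums are one, and its column sums are at most $C$ by (1). The $q$th derivative of the $i$th logarithm is a finite sum of products of $P_{i\cdot}$-averages. In each product, every difference $u_i^l-u_j^l$ appears once, and the other factors are bounded. Hölder's inequality, first in $j$ and then in $i$, bounds the derivative of $\ell$ by
$$C\prod_l\Big(\frac1m\sum_{i,j}P_{ij}|u_i^l-u_j^l|^{p_l}\Big)^{1/p_l}\le C'\prod_l\|u^l\|_{p_l}.$$

**(iii)** Let $\hat\lambda_t$ be the empirical law of the $w_i+tV_i$. By (ii), the loss difference equals
$$\int_0^1\frac1m\sum_iV_i\,\eta_{\hat\lambda_t}(w_i+tV_i)\,dt.$$
The integrand converges by (i) and the law of large numbers. It is dominated by the uniformly integrable sequence $Cm^{-1}\sum_i|V_i|$. This gives both modes of convergence to the second expression for $\mathcal R$.

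To obtain the first expression, differentiate $-\log(K*\lambda_t)(w+tV)$ in $t$. By (1), the derivative has expected absolute value at most $C\,\mathbb E|V|$. Its mean is $\mathbb E[V\eta_{\lambda_t}(w+tV)]$, so Fubini's theorem applies. ∎

### A.2 Proof of Lemma 2.2

Put $\psi=Pa$. The claim is
$$2\int\psi a\,d\mu-\int\psi^2d\mu\ \ge\ \int\frac{(K*(a\mu))^2}{f}\,dx.\tag{2}$$

**Reduction to one atom.** First let $\mu=\sum_{z\in S}\mu_z\delta_z$ have finite support. As in Miller's treatment of the Laplace kernel [8], we invert the Gram matrix of $K$ on $S$. It is positive definite because $\hat K>0$. For each $z\in S$, let $\xi_z$ be the signed measure on $S$ satisfying
$$(K*\xi_z)(x)=K(x-z)\psi(x)\qquad(x\in S).$$
Invertibility gives $\sum_z\mu_z\xi_z=a\mu$. The left side of (2) is therefore
$$\sum_z\mu_z\Big[2\int\psi\,d\xi_z-\psi(z)^2\Big].$$
By Cauchy–Schwarz, the right side is at most
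$$\sum_z\mu_z\int\frac{(K*\xi_z)(t)^2}{K(t-z)}\,dt.$$
We compare these sums term by term, translating so that $z=0$.

**The one-atom inequality.** Both terms are quadratic forms in $\xi_0$. The first has kernel
$$(2+x^2+y^2)k(x-y)-k(x)k(y)=1+(1+2xy)k(x-y)-k(x)k(y).$$
The second has kernel
$$\frac1\pi\int(1+t^2)k(t-x)k(t-y)\,dt=1+\frac{2xy}{4+(x-y)^2}.$$
For $x\ne y$, this evaluation follows from $(k*k)(u)=2\pi/(4+u^2)$ and
$$1+t^2=xy+\frac{x/k(t-y)-y/k(t-x)}{x-y}.$$
It extends to $x=y$ by continuity. The difference of the two kernels is
$$\big[k(x-y)-k(x)k(y)\big]+\frac{6xy}{(1+(x-y)^2)(4+(x-y)^2)} .$$
The bracket is a Schur complement of the positive definite kernel $k(x-y)$. The last term is a product of three positive semidefinite kernels. Both are positive semidefinite, which proves (2) for finite support.

**General $\mu$.** Take empirical measures $\mu_N$ of an i.i.d. sample from $\mu$. Almost surely, $\mu_N\to\mu$ and $a\mu_N\to a\mu$ weakly. The corresponding functions $\psi_N$ converge locally uniformly and are bounded by $\sup|a|$. Hence the left side of (2) converges, and Fatou's lemma handles the right side. ∎

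### A.3 Proof of Lemma 2.3

By Lemma 2.1(i) and Fatou's lemma, it suffices to treat convolutions of $\mu$ with narrow Cauchy densities. We may thus assume that $\mu$ has a smooth density, with $s=\mu'/\mu$ and $\mu/f$ bounded.

By Lemma 2.2, $I-P$ extends to a contraction on $L^2(\mu)$. Therefore
$$T=I-(I-P)^*(I-P)=P+P^*-P^*P$$
satisfies $0\preceq T\preceq I$. We have $Ps=f'/f$ and $P^*a=K*(a\mu/f)$. Integration by parts gives
$$P^*s=K'*(\mu/f)+P^*Ps.$$
Thus $\eta_\mu=-Ts$ and $J=\int\eta_\mu'\,d\mu=\langle s,Ts\rangle$. It follows that $\Sigma=\langle s,T^2s\rangle\le J$. Finally, Lemma 2.2 with $a=s$ gives $J\ge\int(Ps)^2f=I_h$. ∎

## B Proofs for the Gaussian Kernel

### B.1 Proof of Theorem 3.1

Put $\theta=x/R$, and let $\langle\cdot\rangle$ denote the mean over a period. Convolution with $K=K_{\rm G}$ multiplies $\cos j\theta$ by $\kappa_j=e^{-h^2j^2/(4R^2)}$. For positive periodic $g$, define
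$$\Lambda(g)=-\langle g\log(K*g)\rangle,\qquad g_\Delta(x)=\mathbb E\,g(x-V).$$
Passing from $g$ to $g_\Delta$ multiplies $\cos j\theta$ by
$$\chi_j(\Delta)=\mathbb E\cos(jV/R)=\prod_{p,q}\cos(j\Delta_{pq}/R).$$

**Step 1: the slow ripple.** The function $\Lambda_0(s)=\Lambda(1+s\cos2\theta)$ is even and analytic near zero, with
$$\Lambda_0(s)=-\Big(\frac{\kappa_2}2-\frac{\kappa_2^2}4\Big)s^2+O(s^4).$$
Choose $\alpha\in(0,\epsilon/2)$ so that $\Lambda_0$ is strictly decreasing on $[0,\alpha]$. For $0<\|\Delta\|_F\le R$ we have $|\chi_2(\Delta)|<1$. Hence
$$D(\Delta):=\Lambda_0(\alpha\chi_2(\Delta))-\Lambda_0(\alpha)>0\qquad(0<\|\Delta\|_F\le R),\tag{3}$$
while $D(0)=0$.

**Step 2: the fast ripples.** Let $g^0=1+\alpha\cos2\theta$ and $f^0=K*g^0$. Define
$$c_0=\langle1/f^0\rangle,\qquad c_1=-\langle\cos2\theta/f^0\rangle .$$
Since $1/f^0$ is a strictly decreasing function of $\cos2\theta$, we have $0<c_1\le c_0$. For an odd integer $b$, set
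$$\xi=\vartheta\cos b\theta+\cos(b+2)\theta,\qquad \vartheta=\frac{c_1}{2c_0}.$$
As $b\to\infty$, we have $\kappa_{b+2}/\kappa_b\to0$. The Riemann–Lebesgue lemma then gives
$$\frac1{\kappa_b}\Big\langle\frac{\xi\,(K*\xi)}{f^0}\Big\rangle\longrightarrow\frac{\vartheta^2c_0-\vartheta c_1}2=-\frac{c_1^2}{8c_0}<0 .$$
Fix an odd $b$ for which the left side is negative, and let $g=g^0+\beta\xi$.

Expand $\Lambda(g_\Delta)$ in $\beta$. The linear term vanishes, because $\theta\mapsto\theta+\pi$ preserves $g^0_\Delta$ and changes the sign of $\xi_\Delta$. Uniformly in $\Delta$,
$$\Lambda(g_\Delta)-\Lambda_0(\alpha)=D(\Delta)+\beta^2Q(\Delta)+O(\beta^3),$$
where
$$Q(\Delta)=-\Big\langle\frac{\xi_\Delta(K*\xi_\Delta)}{K*g^0_\Delta}\Big\rangle+\frac12\Big\langle\frac{g^0_\Delta(K*\xi_\Delta)^2}{(K*g^0_\Delta)^2}\Big\rangle .$$
The function $Q$ is continuous and $Q(0)>0$. So $Q$ has a positive lower bound on an open neighborhood of zero, where also $D\ge0$. On the rest of the ball, $D$ has a positive lower bound by (3) and compactness. For sufficiently small $\beta\in(0,\epsilon/4)$, there is therefore a $c>0$ such that
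$$\min_{\|\Delta\|_F\le R}\Lambda(g_\Delta)\ge\Lambda_0(\alpha)+4c .\tag{4}$$
Moreover, $|g-1|\le\alpha+2\beta\le\epsilon$.

**Step 3: a distant feasible matrix.** Write $M^*=XX^\top$, and let $x_1$ be the first column of $X$. Choose $z_N\in\mathbb Z^n$ with odd coordinate sum and $z_N/N\to x_1$. Form $X_N$ by replacing $x_1$ with $z_N/N$. The matrix
$$M_N=X_NX_N^\top+\frac{\pi R}2z_Nz_N^\top$$
is feasible, since $z_N$ lies in the range of $X_N$.

For every sign matrix $A$, the integer $\langle A,z_Nz_N^\top\rangle$ is odd. Thus, at $\Delta_N=M_N-M^*$, the variable $V/R$ is within $o(1)$ of an odd multiple of $\pi/2$. Consequently $\chi_2\to-1$ and $\chi_b,\chi_{b+2}\to0$. This gives
$$\Lambda(g_{\Delta_N})\to\Lambda_0(-\alpha)=\Lambda_0(\alpha).$$
Fix $M^\dagger=M_N$ with $\Lambda(g_{\Delta_N})\le\Lambda_0(\alpha)+c$.

**Step 4: the Gaussian envelope.** Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The integral of a bounded $2\pi R$-periodic function against $\varphi_\sigma$ differs from its mean by $O(R/\sigma)$ times its supremum norm. In particular, the noise density $\varphi_\sigma g/Z_\sigma$ has normalizing constant $Z_\sigma\to1$.

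Let $N'$ be independent with density $K$. For $Y=V$ or $Y=V+N'$, the density of $w+Y$ is $\varphi_\sigma G_Y/Z_\sigma$, where
$$G_Y(x)=\mathbb E\big[g(x-Y)\,e^{xY/\sigma^2-Y^2/(2\sigma^2)}\big].$$
The population loss at $M^*+\Delta$ is therefore
$$\log(Z_\sigma\sigma\sqrt{2\pi})+\frac{\mathbb Ew^2+\|\Delta\|_F^2}{2\sigma^2}-\frac1{Z_\sigma}\int\varphi_\sigma G_V\log G_{V+N'}\,dx .\tag{5}$$

For bounded $\Delta$, the variables $Y$ are centered and uniformly sub-Gaussian. Jensen's inequality and the sub-Gaussian bound give, for large $\sigma$,
$$\tfrac14\le G_Y(x)\le\tfrac32e^{Cx^2/\sigma^4}.$$
The contribution of $|x|>S\sigma$ to the integral in (5) thus tends to zero as $S\to\infty$, uniformly in large $\sigma$. For fixed $S$, we have $G_V-g_\Delta\to0$ and $G_{V+N'}-K*g_\Delta\to0$ uniformly on $|x|\le S\sigma$.

Up to a term independent of $\Delta$, expression (5) is hence $\Lambda(g_\Delta)+o(1)$, uniformly for bounded $\Delta$. By (4) and Step 3, the population gap between the ball and $M^\dagger$ is at least $2c$ for all large $\sigma$.

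**Step 5: finite samples.** Fix such a $\sigma$. Suppose $\lambda_m\to\lambda$ weakly, with convergence of second moments. Then $K*\lambda_m\to K*\lambda$ locally uniformly, and tightness gives $|\log(K*\lambda_m)(x)|\le C(1+x^2)$. Hence $L(\lambda_m)\to L(\lambda)$.

Almost surely, the empirical law of $(A_i,w_i)$ converges weakly and in second moment. On this event, the preceding observation applies to the residual laws along every convergent sequence of matrices. Thus $\hat g$ converges uniformly on compact sets, and the empirical gap is eventually at least $c$. ∎

### B.2 Proof of Proposition 3.2

Let $\mu_t=\mu*N(0,t)$ and $\tau=h^2/4$, so that $K_{\rm G}*\mu=\mu_\tau*N(0,\tau)$. Write $H$ for differential entropy. As observed in [12], Jensen's inequality gives $L(\mu)\le H(\mu_\tau)$.

The residual law at $M$ is $\mu_t$ with $t=\|\Delta\|_F^2$. If $t>\tau$, then Gibbs' inequality and the strict increase of entropy under Gaussian convolution give
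$$L(\mu_t)\ge H(\mu_t)>H(\mu_\tau)\ge L(\mu).\qquad∎$$

## C Proof of Theorem 3.3

Lemma 2.1(iii) gives pointwise convergence. By Lemma 2.1(ii), $\hat g$ has Lipschitz constant at most $Cm^{-1}\sum_i\|A_i\|_F$. So the convergence is uniform on bounded sets, and $\mathcal R$ is continuous.

Fix $v\in\mathbb R$. Let $\nu_1$ be the law of $w+v$ and $\nu_0$ the law of $w+V$. Put $\nu_t=(1-t)\nu_0+t\nu_1$ and $f_t=K*\nu_t$. Since $K(x+u)\le2(1+u^2)K(x)$ and $\mathbb EV^2<\infty$, the ratio $f_1/f_0$ is bounded above and away from zero. We may therefore differentiate
$$B(t)=\Big[\int\log\frac{f_1}{f_t}\,d\nu_1-\int\frac{f_1}{f_t}\,d\nu_t+1\Big]-\int f_1\log\frac{f_1}{f_t}\,dx$$
under the integrals. The bracket is the divergence introduced in [7]. With $\xi=\nu_1-\nu_0$ and $\psi=(K*\xi)/f_t$, we obtain
$$B'(t)=-(1-t)\Big[2\int\psi\,d\xi-\int\psi^2d\nu_t-\int\psi^2f_t\,dx\Big].$$
For $0<t<1$, the density $d\xi/d\nu_t$ is bounded, so (2) gives $B'(t)\le0$. Hence $B(0)\ge B(1)=0$.

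Now average over $v$ with the law of $V$. The average of $f_1$ is $f_0$, so the second and third terms in the bracket cancel. The first term averages to $\mathcal R(M)$, and the last integral averages to $\mathcal I(V;V+w+N)$. This proves the inequality.

Distinct translates of a probability density are distinct, so the mutual information is positive when $V$ is nonconstant. Uniform convergence and compactness then give consistency. ∎

## D Proof of Theorem 4.1

We transfer the population landscape to the sample, in the manner of [13], and then use the descent direction of [1]. Write
$$F(\Delta)=\hat g(M^*+\Delta)-\hat g(M^*),\qquad J=J(\mu).$$

### D.1 The Population Loss

Let $\mu_t=\mu*N(0,t)$. By Lemma 2.1(iii) and Gaussian integration by parts, the limit of $F$ is
$$\bar F(\Delta)=\Phi(\|\Delta\|_F^2),\qquad\Phi(t)=\frac12\int_0^tJ(\mu_\tau)\,d\tau .$$
The integrand defining $J$ is a polynomial in the bounded ratios $f^{(q)}/f$. By the heat equation, the $t$-derivative of the $\mu_t$-integral of such a polynomial is again an integral of this form. Thus $\Phi$ is smooth on $[0,\infty)$.

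With $t=\|\Delta\|_F^2$ and $j=J(\mu_t)$,
$$\nabla\bar F[U]=j\langle\Delta,U\rangle,\qquad\nabla^2\bar F[U,U]=j\|U\|_F^2+4\Phi''(t)\langle\Delta,U\rangle^2.\tag{6}$$
By Lemma 2.3 and continuity, $j$ has a positive lower bound for $t\le R^2$.

### D.2 Uniform Approximation

**Lemma D.1.** *For $\varepsilon,\zeta>0$ there is a constant $C_1(\mu,R,\varepsilon,\zeta)$ with the following property. If $m\ge C_1nr$, then with probability at least $1-\zeta/2$, the function $E=F-\bar F$ satisfies*
$$|E(\Delta)|,\quad|\nabla E(\Delta)[U]|,\quad|\nabla^2E(\Delta)[U,U]|\ \le\varepsilon$$
*for all $\Delta,U$ of rank at most $2r$ with $\|\Delta\|_F\le R$ and $\|U\|_F=1$.*

*Proof.* Write $\mathcal AU=(\langle A_i,U\rangle)_i$. We use two facts from [14].

- The unit-norm matrices of rank at most $q$ have a $\rho$-net of size at most $(9/\rho)^{(2n+1)q}$.
- If $m\ge Cnr$, then with probability at least $1-Ce^{-cm}$, we have $\|\mathcal AU\|_2\le2\|U\|_F$ for all $U$ of rank at most $8r$. Call this the RIP event.

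*Values.* Fix $\Delta$ with $s=\|\Delta\|_F\le R+1$, and condition on the noise. By Lemma 2.1(ii), $F(\Delta)$ is a $Cs/\sqrt m$-Lipschitz function of a standard Gaussian vector. It therefore differs from its conditional mean $\phi_m(s)$ by more than $\rho$ with probability at most $2e^{-cm\rho^2/(R+1)^2}$.

The function $\phi_m$ is $C$-Lipschitz and does not depend on $n$ or $r$. By the $L^1$ convergence in Lemma 2.1(iii), it converges in probability to $\Phi(s^2)$, uniformly on $[0,R+1]$. On the RIP event, $F$ is $C$-Lipschitz on matrices of rank at most $4r$. A union bound over a net now gives, for any prescribed $\varepsilon_0>0$,
$$|E(\Delta)|\le\varepsilon_0\qquad(\operatorname{rank}\Delta\le4r,\ \|\Delta\|_F\le R+1).\tag{7}$$
The failure probability is as small as desired once $C_1$ is large.

*Continuity of the Hessian.* Split $u=\mathcal AU$ as $u^\flat+u^\sharp$, where $u^\flat$ is $u$ clipped coordinatewise to $[-T,T]$. The norm $\|u^\sharp\|_2$ is the distance from $u$ to a cube, so it is 1-Lipschitz for $\|\cdot\|_2$. Its mean is at most $(\mathbb E(|Z|-T)_+^2)^{1/2}$, where $Z\sim N(0,1)$.

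Given $\varepsilon_1>0$, choose $T\ge1$ so that this mean is at most $\varepsilon_1/2$. The same net argument gives $\|u^\sharp\|_2\le\varepsilon_1$ for all admissible $U$. Replacing $u$ by $u^\flat$ in $\nabla^2\ell[u,u]$ then costs at most $C\varepsilon_1$. Lemma 2.1(ii) with exponents $(2,2,\infty)$ gives
$$|\nabla^3\ell[u,u^\flat,u^\flat]|\le CT.$$
Consequently, the function $b(t)=E(\Delta+tU)$ satisfies
$$|b''(t)-b''(0)|\le\omega:=C\varepsilon_1+C_RTt_0\qquad(|t|\le t_0\le1).$$

*Derivatives.* Central differences and (7) give
$$|b'(0)|\le\varepsilon_0/t_0+\omega,\qquad|b''(0)|\le4\varepsilon_0/t_0^2+\omega .$$
Choosing $\varepsilon_1$, $T$, $t_0$, $\varepsilon_0$ and $C_1$, in that order, proves the lemma. ∎

### D.3 Proof of Part (A)

Work on the event of Lemma D.1. If $\varepsilon<\Phi(R^2)$, then $F>0=F(0)$ at every feasible point with $\|\Delta\|_F=R$. The minimum over the compact region is thus attained in its interior, so a local minimizer exists.

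Let $X$ be a second-order critical point in the region. Put $\Delta=XX^\top-M^*$ and $x=\|\Delta\|_F$. Choose the factor $X^*\in\mathbb R^{n\times r}$ of $M^*$ closest to $X$, and set
$$D=X-X^*,\qquad B=XD^\top+DX^\top=\Delta+DD^\top .$$
Lemma 6 of [1] states that $\|DD^\top\|_F^2\le2x^2$. Hence
$$\|B\|_F\le3x,\qquad\|B\|_F^2\le x^2+2\langle\Delta,B\rangle.\tag{8}$$
Every linear combination of $\Delta$ and $B$ has rank at most $2r$, since its range lies in that of $[X,X^*]$. The optimality conditions in the direction $D$ read
$$\nabla F(\Delta)[B]=0,\qquad2\nabla F(\Delta)[\Delta]\le\nabla^2F(\Delta)[B,B].\tag{9}$$

**Localization.** By (6) and Lemma D.1, the first condition in (9) gives $j|\langle\Delta,B\rangle|\le3R\varepsilon$. The second condition and (8) then give $2jx^2\le jx^2+C'\varepsilon$. Thus $x^2\le C''\varepsilon$, where the constants depend only on $\mu$ and $R$.

**The rate.** Put $\delta=1/50$. For sufficiently small $\varepsilon$, localization, (6) and Lemma D.1 give
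$$\big|\nabla^2F(s\Delta)[U,U']-J\langle U,U'\rangle\big|\le\delta J\|U\|_F\|U'\|_F$$
for $s\in[0,1]$ and $U,U'\in\operatorname{span}\{\Delta,B\}$.

Let $G=\nabla F(0)$, taken in the space of symmetric matrices, and let $\gamma=\sqrt{2r}\,\|G\|_{\rm op}/J$. Integration in $s$ gives, on the same span,
$$\big|\nabla F(\Delta)[U]-J\langle\Delta,U\rangle\big|\le J(\gamma+\delta x)\|U\|_F .$$
The first condition in (9) now yields $|\langle\Delta,B\rangle|\le3x(\gamma+\delta x)$. The second yields
$$2(x^2-\delta x^2-\gamma x)\le(1+\delta)(x^2+6\gamma x+6\delta x^2).$$
Therefore $x\le10\gamma$.

Let $\hat\mu$ be the empirical noise law. By Lemma 2.1(ii), conditionally on the noise,
$$G\ \overset d=\ \sqrt{\frac{\Sigma(\hat\mu)}m}\;\frac{A+A^\top}2,\tag{10}$$
where $A$ has i.i.d. standard Gaussian entries. Lemmas 2.1(i) and 2.3 give $\Sigma(\hat\mu)\to\Sigma(\mu)\le J$ almost surely. For large $C_0$, we thus have $\Sigma(\hat\mu)\le2J$ with probability at least $1-\zeta/2$. Also $\|A\|_{\rm op}\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On these events,
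$$x\le10\gamma\le60\sqrt{\frac{nr}{mJ}}\le60\sqrt{\frac{nr}{mI_h}}.\qquad∎$$

### D.4 Proof of Part (B)

With $n$ fixed, the bound $x\le10\gamma$ and (10) give $\Delta=O_P(m^{-1/2})$. Applying Lemma D.1 with $r=n$ and arbitrarily small $\varepsilon$, we obtain
$$\nabla F(\Delta)=G+J\Delta+o_P(m^{-1/2}).$$
Let $\Pi_m$ be the tangent projection at $XX^\top$. First-order criticality gives $\Pi_m\nabla F(\Delta)=0$. The symmetric rank-$r$ matrices form a smooth manifold near $M^*$, so $\Pi_m\to\Pi$ in probability and $\Pi_m\Delta=\Delta+O(\|\Delta\|_F^2)$. Hence
$$\sqrt m\,\Delta=-J^{-1}\Pi(\sqrt m\,G)+o_P(1).$$
By (10), the limit law is $N\big(0,\Sigma(\mu)J^{-2}\Pi\big)$. Lemma 2.3 gives $\Sigma(\mu)/J^2\le1/J\le1/I_h$. ∎
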